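# Transcendental Alignment Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Pair hidden Markov models and pair probabilistic context-free grammars give kernels that score the relatedness of two sequences. An evolutionary process gives a kernel directly: the joint distribution of two descendants of a common ancestor.

This paper determines when that kernel has a finite description, for the reversible long indel process of Miklós, Lunter and Holmes. The alphabet has at least two letters, and deletion lengths have any distribution with finite mean.

Suppose that some insertions and deletions are longer than one letter. Then at no positive divergence time is the kernel the distribution of a pair grammar, and its generating function is not even D-finite. Moreover, some value of the kernel satisfies no algebraic differential equation as a function of time. Thus the single-letter model of Thorne, Kishino and Felsenstein is the only process in this family that can be solved in elementary functions, or by a finite system of algebraic differential equations.

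## 1 Introduction: Kernels from Common Ancestry

A kernel is a function of two objects that is a dot-product of feature vectors. Watkins [Wat99] observed that a joint distribution is a kernel if the two objects are independent and identically distributed given a hidden variable. He called such distributions *conditionally symmetrically independent* (CSI). He gave conditions under which a pair hidden Markov model (PHMM) is CSI, and announced an extension to pair probabilistic context-free grammars.

For biological sequences the natural hidden variable is the ancestor. Let $P_t$ be the transition function of a reversible Markov process on sequences, with equilibrium distribution $q$. Then

$$k_t(x,y)=q(x)P_t(x,y)=\sum_{x_0}q(x_0)\,P_{t/2}(x_0,x)\,P_{t/2}(x_0,y) \tag{1}$$

is CSI. It is a diffusion kernel of the kind studied in [KL02], and it is the distribution that evolutionary PHMMs are meant to imitate. Can either of Watkins's constructions produce it exactly? Can it be written in closed form by some other means?

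When insertions and deletions ("indels") affect one letter at a time, the answer to both questions is yes. Real indels often affect many letters, and solving the corresponding master equation is a long-standing problem [Hol17, MGA26].

We prove that, for every reversible long indel process with finite mean deletion length, on two or more letters, a positive rate for any length above one has two consequences.

- For every $t>0$, no pair grammar, and hence no PHMM, has distribution $k_t$.
- For some $x$ and $y$, the function $t\mapsto k_t(x,y)$ satisfies no algebraic differential equation.

Both have the same cause. The distance between two surviving letters is a Markov chain. Its decay rates approach an arithmetic progression from one side, and infinitely many of them miss it. No differential equation of the kinds considered allows such a pattern.

## 2 Finite Descriptions of Alignment Probabilities

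### 2.1 Solved Models

The single-letter model, TKF91, was solved in [TKF91]. Its solution is a PHMM whose parameters are elementary functions of time [HB01]. The model of [TKF92] admits longer gaps by joining letters into hidden fragments that can never be broken, so that indels cannot overlap freely.

### 2.2 Approximations for Long Indels

Miklós, Lunter and Holmes [MLH04] introduced the process studied here. They showed that alignment probabilities factor at conserved letters, and approximated the factors by summing over short histories. Ezawa [Eza16] gave general conditions for this factorisation. Holmes [Hol20] and De Maio [DeM21] approximate the case of geometric lengths by small PHMMs whose parameters follow differential equations. These works do not decide whether a larger machine, or a larger system of equations, could be exact.

The nearest earlier impossibility result that we know concerns branching processes. Karlin and McGregor [KM68] showed that, in wide classes of generating functions, only the linear fractional ones embed in continuous time. Our method is different. Its one arithmetic step adapts Ostrowski's argument for Dirichlet series [Ost20].

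### 2.3 Grammars and Differential Equations

A *pair grammar* is a finite probabilistic context-free grammar in which each terminal symbol is assigned to one of two output sequences. Every PHMM is a pair grammar. For a joint distribution $p$ on sequences over an alphabet $\mathcal B$, the *generating function* is

$$\sum_{x,y}p(x,y)\prod_i\xi(x_i)\prod_j\eta(y_j),\qquad \xi,\eta\in\mathbb C^{\mathcal B}.$$

For a pair grammar this function is algebraic, as in [CS63]. Indeed, for $\xi,\eta\in(0,1)^{\mathcal B}$ it is a coordinate of the least non-negative solution of a finite polynomial system, so it is both semialgebraic and analytic. This remains true if the grammar may rearrange its output.

**Definition 1** *A power series is* D-finite *if, in each variable, it satisfies a non-zero linear differential equation whose coefficients are polynomials in all the variables. An analytic function $Y(t)$ is* differentially algebraic *if $F(Y,Y',\dots,Y^{(r)})=0$ for some non-zero polynomial $F$ over $\mathbb C$.*

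Algebraic series are D-finite. D-finite series are closed under products, under substitution of polynomials without constant term, and under taking the diagonal in two of the variables [Lip88, Lip89].

A function is differentially algebraic exactly when it and its derivatives generate a field of finite transcendence degree. Such functions are closed under the arithmetic operations. They include the elementary functions, the hypergeometric functions with fixed parameters, and the solutions of every finite system $\theta'=Q(t,\theta)$ with $Q$ rational.

## 3 The Long Indel Kernel

**Definition 2** *A* reversible long indel process *is specified by:*

- *a finite alphabet $\mathcal B$ with at least two letters, and a substitution process on $\mathcal B$ that is reversible for a positive distribution $\pi$;*
- *deletion rates $\mu_1,\mu_2,\ldots\ge0$ with $0<\nu:=\sum_\ell \ell\mu_\ell<\infty$;*
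- *a number $0<\gamma<1$.*

*Letters undergo substitution independently. Each interval of $\ell$ integers, which may overhang the ends of the sequence, deletes the letters in its positions at rate $\mu_\ell$. A block of $\ell$ independent $\pi$-distributed letters is inserted at a given place at $\gamma^\ell$ times the rate at which exactly that block would then be deleted.*

Between adjacent letters the insertion rate is therefore $\lambda_\ell=\gamma^\ell\mu_\ell$. At either end of a non-empty sequence it is $\gamma^\ell\bar\mu_\ell$, where $\bar\mu_\ell=\sum_{i\ge\ell}\mu_i$.

The expected rate of growth is at most linear in the length, so the process does not explode. It is reversible for $q(x)=(1-\gamma)\gamma^{|x|}\prod_i\pi(x_i)$. Hence (1) defines a kernel $k_t$, which is analytic in $t>0$ by the spectral theorem. Write $\mathcal K_t$ for its generating function. TKF91 is the case in which $\mu_\ell=0$ for all $\ell\ge2$.

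Put

$$R=\gamma^{-1/2},\qquad \rho_\ell=R^{-\ell}\mu_\ell=R^\ell\lambda_\ell,\qquad \rho(z)=\sum_{\ell\ge1}\rho_\ell z^\ell,\qquad c=\rho(R)+\rho(1/R).$$

The *gap chain* on the positive integers moves from $m$ to $m+\ell$ at rate $m\lambda_\ell$, and from $m+\ell$ to $m$ at rate $m\mu_\ell$. It is killed at the rate that makes the total rate of leaving $m$ equal to $cm$. Let $G_t(m,n)$ be its minimal transition function, and define

$$Z_t[m,n]=R^{\,n-m}G_t(m,n),\qquad Z_t(u,v)=\sum_{m,n\ge1}Z_t[m,n]\,u^mv^n .$$

The matrix $Z_t$ is symmetric. Exchanging $\lambda$ and $\mu$ gives another killed chain, with transition function $R^{n-m}Z_t[m,n]$. Consequently

$$\sum_nZ_t[m,n]R^{-n}\le R^{-m},\qquad \sum_nZ_t[m,n]R^{n}\le R^{m}. \tag{2}$$

The following lemma uses a form of the factorisation of [MLH04] to recover $Z_t$ from the kernel on unaligned sequences.

**Lemma 1** *(i) If $\mathcal K_t$ is D-finite, so is $Z_t(u,v)$. (ii) If $k_t(x,y)$ is differentially algebraic whenever $|x|,|y|\le m+1$, so is $Z_t[m,m]$.*

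**Proof**

Mark $r\ge1$ letters of a sequence of length $n$, and kill the process if one of them is deleted. Let $m_0,\dots,m_r$ be the successive differences of the list consisting of $0$, the marked positions, and $n+1$.

An indel that spares the marks changes just one $m_i$. For $0<i<r$, the rates are those of the gap chain. For $i=0$ or $r$, the move from $m$ to $m+\ell$ has rate $(m-1)\lambda_\ell+\gamma^\ell\bar\mu_\ell$, and the move to $m-\ell\ge1$ has rate $(m-\ell-1)\mu_\ell+\bar\mu_\ell$. These end rates sum to $(m-1)c+c'$, where $c'=\sum\gamma^\ell\bar\mu_\ell$.

The total rate of all indels, including those that delete a mark, is $(n-1)c+2c'+\nu$, and

$$n-1=(m_0-1)+m_1+\dots+m_{r-1}+(m_r-1).$$

The generator is therefore that of two end chains and $r-1$ gap chains, all independent, with additional killing at rate $\nu$. In particular, $G_t(m,n)$ is the probability that two letters at distance $m$ survive at distance $n$, given that the first survives.

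Now start in equilibrium, and let $M$ be the number of letters that survive from $x$ to $y$. Put $C_r=\mathbb E\big[u^{|x|}v^{|y|}\binom Mr\big]$. Summing over the positions of the marks, with weight $(1-\gamma)\gamma^{|x|}$, gives $C_r=C_1\,Z_t(u/R,v/R)^{r-1}$ for $r\ge1$.

Choose a real eigenvector $\chi$ of the substitution generator, with eigenvalue $-\beta$, that has mean $0$ and variance $1$ under $\pi$. Given the indel history, the surviving pairs and the unmatched letters are independent. Averaging over the letters gives

$$\mathcal K_t\big(u(1+se^{\beta t}\chi),\,v(1+\chi)\big)=\mathbb E\big[u^{|x|}v^{|y|}(1+s)^M\big]=C_0+\frac{sC_1}{1-sZ_t(u/R,v/R)}. \tag{3}$$

If $\mathcal K_t$ is D-finite, (3) satisfies a linear equation in $s$ with polynomial coefficients. For small positive $u,v$, its leading coefficient must vanish at the pole $s=1/Z_t(u/R,v/R)$. Hence $Z_t$ is algebraic, which proves (i).

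For (ii), note that $Z_t(u/R,v/R)=C_2/C_1$, and that $C_1/(uv)$ is a power series with positive constant term. By (3), $Z_t[m,m]$ is a rational function of $e^{\beta t}$ and the stated kernel values. ∎

## 4 The Spectrum of the Gap Chain

The symmetrised generator of the gap chain extends to all $m,n\in\mathbb Z$ by the formula

$$L[m,m]=-cm,\qquad L[m,n]=\min(m,n)\,\rho_{|m-n|}\quad(m\ne n).$$

Identify a vector $(f[m])$ with the function $f(z)=\sum f[m]z^m$. Then $L$ is a first-order differential operator:

$$Lf=Xf'+bf,\qquad X(z)=z\,a(z),\quad a(z)=\rho(z)+\rho(1/z)-c,\quad b(z)=-\sum_\ell \ell\rho_\ell z^{-\ell}.$$

On the annulus $1/R<|z|<R$ we have $\operatorname{Re}a(z)\le a(|z|)<0$, so $X$ has no zero there. On the interval $[1/R,R]$, the function $X$ is continuously differentiable and vanishes at both ends, and $-\nu\le b<0$. Also

$$\omega:=X'(R)=\sum_\ell \ell(\mu_\ell-\lambda_\ell)>0.$$

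The solutions of $Lg=-Eg$ are the multiples of $e^{-E\tau}/w$, where

$$\tau(z)=\int_1^z\frac{d\zeta}{X(\zeta)},\qquad w(z)=\exp\int_1^z\frac{b(\zeta)\,d\zeta}{X(\zeta)} .$$

On the unit circle $a$ is real and negative. So $L$ is elliptic and symmetric there, and is self-adjoint with compact resolvent on the domain $\sum m^2|f[m]|^2<\infty$.

On the circle $\tau$ is imaginary, and one circuit changes it by $-2\pi i/\kappa$ for some $\kappa>0$. Requiring $e^{-E\tau}/w$ to be single-valued shows that the eigenvalues of $-L$ are simple and form a real progression $\kappa_0+\kappa j$, $j\in\mathbb Z$. The eigenfunctions are

$$g_j=g_0h^j,\qquad h=e^{-\kappa\tau}.$$

They are holomorphic on the annulus. On the circle, $h$ has modulus one and winding number one.

Split the coordinates into $m\ge1$ and $m\le0$:

$$L=\begin{pmatrix}H&J^*\\ J&H_-\end{pmatrix},\qquad Jf(z)=-\sum_{m\ge1}\sum_{i\ge1}f[m]\,i\rho_{m+i}\,z^{-i}. \tag{4}$$

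The block $J$ is Hilbert–Schmidt, so $H$ and $H_-$ are self-adjoint with compact resolvent. The absolute off-diagonal sum in row $m$ is at most $2\rho(1)m$ for $H$, and at most $2\rho(1)|m|+\nu$ for $H_-$. Since $c>2\rho(1)$, we have $-H>0$ and $H_-\ge-\nu$.

Finitely supported vectors are a core for $H$. Truncating the chain to $\{1,\dots,N\}$ and letting $N\to\infty$ therefore gives $Z_t=e^{tH}$. Let $0<E_1\le E_2\le\cdots$ be the eigenvalues of $-H$, with real orthonormal eigenvectors $f_j$. Then

$$Z_t[m,n]=\sum_je^{-E_jt}f_j[m]f_j[n]. \tag{5}$$

Below, "large $j$" means all $j$ beyond a threshold that depends on the process.

**Proposition 1** *After shifting $\kappa_0$ by a multiple of $\kappa$, the following hold for large $j$.*

1. *$E_j=\kappa_0+\kappa j-\delta_j$, where $\delta_j\ge0$ and $\delta_j\to0$.*
2. *$\delta_j=0$ if and only if $Jf_j=0$. In that case $f_j$ is a multiple of $g_j$.*
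3. *Unless the process is TKF91, at least one of $\delta_j$ and $\delta_{j+1}$ is positive.*

**Proof**

For $E>\nu$, eliminate the non-positive coordinates from $Lg=-Eg$. This identifies the $E$-eigenspace of $-L$ with that of

$$-H+B(E),\qquad B(E)=J^*(E+H_-)^{-1}J .$$

The operator $B(E)$ is positive semidefinite and has the same null space as $J$. It is continuous and non-increasing in $E$, and its norm tends to zero.

By the min–max principle, the $j$th eigenvalue $e_j(E)$ of $-H+B(E)$ is continuous and non-increasing in $E$, and

$$E_j\le e_j(E)\le E_j+\|B(E)\|.$$

For large $j$, the equation $e_j(E)=E$ thus has a unique solution $E_j^*$, and $0\le E_j^*-E_j\to0$. The numbers $E_j^*$ list the large eigenvalues of $-L$ in order, with multiplicity. This proves statement 1, and shows that $E_j$ is simple for large $j$.

If $Jf_j=0$, then $f_j$ is an eigenvector of $L$. Since $\delta_j<\kappa$, it follows that $\delta_j=0$ and that $f_j$ is a multiple of $g_j$.

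Conversely, suppose that $\delta_j=0$. Take a unit vector $f$ in the span of the first $j$ eigenvectors of $-H+B(E_j)$ that is orthogonal to $f_1,\dots,f_{j-1}$. Then

$$E_j\le\langle -Hf,f\rangle\le\langle(-H+B(E_j))f,f\rangle\le E_j .$$

So $f$ is a multiple of $f_j$, and $Jf=0$. This proves statement 2.

Suppose that $\delta_j=\delta_{j+1}=0$ for infinitely many $j$. For each such large $j$, both $g_j$ and $g_{j+1}$ are holomorphic on the closed unit disc, so $h=g_{j+1}/g_j$ is meromorphic there. It has no pole, because $g_jh^{j'-j}=g_{j'}$ is holomorphic for arbitrarily large $j'$.

Hence $h$ is a Blaschke product of degree one, and $X=-\kappa h/h'$ is a polynomial of degree at most two. This forces $\rho_\ell=0$ for $\ell\ge2$, and proves statement 3. ∎

By (4), each eigenfunction satisfies

$$Xf_j'+(b+E_j)f_j=Jf_j \tag{6}$$

on the circle. The right side is holomorphic for $|z|>1/R$. Therefore $f_j$ is holomorphic for $|z|<R$, and (6) holds on the whole annulus.

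Fix $v_0\in(1/R,1)$. For $|z|\ge v_0$, formula (4) gives $|Jf_j(z)|\le C\sum_mR^{-m}|f_j[m]|$. Orthonormal vectors tend to zero in each coordinate, so

$$\epsilon_j:=\sup_{|z|\ge v_0}|Jf_j(z)|\to0. \tag{7}$$

**Lemma 2** *For large $j$, the function $f_j$ is unbounded on $[1,R)$.*

**Proof**

The solution of $\psi'=-X(\psi)$ with $\psi(0)=1$ stays in $[1,R)$ for all positive times. By (6), the function $V=f_j\circ\psi$ satisfies $V'=(b(\psi)+E_j)V-Jf_j(\psi)$. If $V$ is bounded, integrating this equation back from infinity gives $|f_j(1)|\le\epsilon_j/(E_j-\nu)$.

Next integrate (6) once around the unit circle, starting from $1$. There $|e^{-E_j\tau}/w|$ lies between positive constants that do not depend on $j$. Variation of constants gives $|f_j|\le C(|f_j(1)|+\epsilon_j)$ on the circle. For large $j$ this contradicts $\|f_j\|=1$. ∎

## 5 Transcendence of the Long Indel Kernel

The next lemma converts Proposition 1 into an obstruction to differential equations. The derivation of (8) is Ostrowski's [Ost20]. The remainder uses the sign of $\delta_j$.

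**Lemma 3** *Let $Y(t)=\sum_jc_je^{-E_jt}$ converge absolutely in a right half-plane. If infinitely many $j$ have both $c_j\ne0$ and $\delta_j>0$, then $Y$ is not differentially algebraic.*

**Proof**

Suppose that $F(Y,\dots,Y^{(r)})=0$, where $F\ne0$ has least total degree. Let $F_i$ be the partial derivative of $F$ with respect to the variable for $Y^{(i)}$, evaluated at $Y$. By minimality, the $F_i$ do not all vanish identically.

Each $F_i$ is a Dirichlet series with exponents in the additive monoid generated by the $E_j$. This monoid has only finitely many elements below any bound. Let $e^{-\sigma t}$ be the most slowly decaying term that occurs in any $F_i$, and let $b_i$ be its coefficient in $F_i$.

Take a large $j$ with $c_j\ne0$, and write $Y=Y_0+T$, where $T=\sum_{n\ge j}c_ne^{-E_nt}$. Taylor expansion about $Y$ gives

$$F(Y_0,\dots,Y_0^{(r)})=-\sum_iF_i\,T^{(i)}+(\text{terms with exponent at least }2E_j).$$

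For large $j$, the coefficient of $e^{-(\sigma+E_j)t}$ on the right is $-c_j\sum_ib_i(-E_j)^i$, which is not zero. That term must also occur on the left, so

$$\sigma+E_j=E_{j_1}+\dots+E_{j_d},\qquad d\le\deg F,\quad j_i<j,\quad c_{j_i}\ne0. \tag{8}$$

Among the large indices with $c_j\ne0$ and $\delta_j>0$, call $j$ a *record* if $\delta_j$ is smaller than at every earlier such index. There are infinitely many records, since $\delta_j\to0$. Pass to a sequence of records along which $d$ is constant and each $j_i$ is either constant or tends to infinity. Let $I$ be the set of $i$ of the second kind.

Reducing (8) modulo $\kappa$ shows that $\delta_j-\sum_{i\in I}\delta_{j_i}$ is constant modulo $\kappa$. It also tends to zero, so eventually

$$\delta_j=\sum_{i\in I}\delta_{j_i}.$$

Each summand is either zero or greater than $\delta_j$, and $\delta_j>0$. This is impossible. ∎

**Theorem 1** *For a reversible long indel process as in Definition 2, the following are equivalent.*

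1. *The process is TKF91: $\mu_\ell=0$ for all $\ell\ge2$.*
2. *For some $t>0$, the kernel $k_t$ is the distribution of a pair grammar.*
3. *For some $t>0$, the generating function $\mathcal K_t$ is D-finite.*
4. *For all $x$ and $y$, the function $t\mapsto k_t(x,y)$ is differentially algebraic.*

*If these fail, then $Z_t(u,v)$ is not D-finite for any $t>0$, and some $Z_t[m,m]$ is not differentially algebraic.*

**Proof**

The known solution of TKF91 shows that 1 implies 2 and 4, and Section 2.3 shows that 2 implies 3. By Lemma 1, it remains to prove the two assertions about $Z_t$ for a process other than TKF91. We treat the dependence on time first, and then the generating function at a fixed time.

*Dependence on time.* By (5) and Lemma 3, it suffices to find an $m$ such that infinitely many $j$ have $f_j[m]\ne0$ and $\delta_j>0$.

Suppose first that $\rho$ is rational. Then there are $d\ge1$ and constants $a_i$ such that $\rho_\ell=\sum_{i=1}^da_i\rho_{\ell-i}$ for all $\ell>d$. Let $f$ be an eigenvector of $H$ with $f[1]=\dots=f[d]=0$, and put

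$$s_m=\sum_{n>d}\rho_{n-m}f[n]\qquad(m\le d).$$

The first $d$ rows of the eigenvalue equation give $s_1=\dots=s_d=0$. For $m\le0$ we have $s_m=\sum_ia_is_{m+i}$, so every $s_m$ vanishes. Hence $Jf=\sum_{m\le0}ms_mz^m=0$.

By Proposition 1, infinitely many $j$ have $\delta_j>0$, and these have $Jf_j\neq0$. Each such $f_j$ has a non-zero coordinate among the first $d$. Some $m\le d$ is therefore as required.

Suppose next that $\rho$ is not rational. If $Jf_j=0$, then $\rho(1/z)f_j(z)$ has no negative powers of $z$. This makes $\rho(1/z)$ meromorphic in the unit disc, and so on the whole sphere, which is excluded. Hence $\delta_j>0$ for all large $j$.

If $f_j[m]\ne0$ for only finitely many $j$, then

$$\sum_nZ_t[m,n]z^n=\sum_je^{-E_jt}f_j[m]f_j(z)$$

is a finite sum. By (2) it is bounded on $[1,R)$ for each $t$. Linear combinations over finitely many $t$ isolate the component for each eigenvalue, so these components are bounded too. By Lemma 2, $z^m$ then lies in the span of $f_1,\dots,f_{j_0}$, where $j_0$ does not depend on $m$. This can hold for only finitely many $m$, and any other $m$ is as required.

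*A fixed time.* Suppose that $Z_t(u,v)$ is D-finite for one $t>0$. In four steps we construct a series that contradicts Lemma 3.

**(a) The series $Z_{Nt}(u,v)$ is D-finite for every integer $N\ge1$.** If $Z_s$ is D-finite, then so is

$$\sum_{m,i,n}Z_s[m,i]\,Z_t[i,n]\,u^mr^iv^n,$$

because it is a diagonal of $Z_s(u,r_1)Z_t(r_2,v)$. By (2) it converges for $|u|,|v|<1/R$ and $|r|<R^2$. Divide its equations in $u$ and in $v$ by any common power of $r-1$, and set $r=1$. This gives non-zero equations for $Z_{s+t}$, and the claim follows by induction.

**(b) Equation (6) can be continued around the point $R$.** This needs proof because $\rho$ may have radius of convergence exactly $R$, as it does for power-law deletion lengths.

Let $\varphi_s$ be the flow of $X$ on $(1/R,R)$, and put $F_s(z)=\sum_nZ_s[m,n]z^n$. The forward equation, summed using (2), is

$$\partial_sF_s=XF_s'+bF_s-JF_s .$$

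By (2) and (4), $|JF_s|\le\nu R^{-m}$ on the interval. Integrate the equation along $s\mapsto\varphi_{t-s}(v)$. Since $b<0$, this gives

$$\big|F_t(v)-\alpha(v)\varphi_t(v)^m\big|\le\nu tR^{-m},\qquad \alpha(v)=\exp\int_0^tb(\varphi_s(v))\,ds>0 .$$

So $Z_t(\cdot,v)$ is meromorphic in $|u|<R$, with a pole at $u=1/\varphi_t(v)$. The leading coefficient of its differential equation in $u$ vanishes at this pole. Hence $\varphi_t$ is algebraic.

As $v$ increases to $R$, we have $R-\varphi_t(v)\sim e^{\omega t}(R-v)$. By Puiseux's theorem there is an integer $p\ge1$ such that, in the coordinate $(R-v)^{1/p}$, the map $\varphi_t$ is a holomorphic germ with multiplier $\Lambda=e^{\omega t/p}>1$.

Koenigs's theorem states that a holomorphic germ whose multiplier has modulus other than $0$ or $1$ is holomorphically conjugate to its linear part [Mil06, Theorem 8.2]. It provides a local coordinate $\zeta\sim(R-v)^{1/p}$, real for $v<R$, in which $\varphi_t$ is multiplication by $\Lambda$.

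For small $\zeta>0$, write the flow as $\dot\zeta=\zeta A(\zeta)$. The flow commutes with $\varphi_t$, so $A(\Lambda\zeta)=A(\zeta)$. Also $A(\zeta)\to\omega/p$ as $\zeta\to0$. Hence $A$ is constant, and (6) becomes

$$\frac{\omega}{p}\,\zeta\,\frac{df_j}{d\zeta}+(b+E_j)f_j=Jf_j. \tag{9}$$

Here $b$ and $Jf_j$ are holomorphic at $\zeta=0$.

Let $\Gamma$ be the path that runs from $v_0$ along the real axis to a point near $R$, makes one small circuit of $\zeta=0$, and returns. It lies in $|z|\ge v_0$. The functions $X$, $b$ and $Jf_j$ continue along $\Gamma$ and return to their original germs, and $X$ does not vanish on the way.

Continuing $f_j$ along $\Gamma$ therefore adds to it a solution of the homogeneous equation, say $c_je^{-E_j\tau}/w$. The values $f_j(v_0)$ are bounded, since $\|f_j\|=1$ and $v_0<1$. By (7) and Gronwall's inequality, there is a constant $C$ such that

$$|f_j|\le Ce^{CE_j}\ \text{ on a fixed chain of discs along }\Gamma,\qquad |c_j|\le Ce^{CE_j}. \tag{10}$$

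**(c) Infinitely many $j$ have $c_j\ne0$ and $\delta_j>0$.** Let $j$ be large, and suppose that

$$E_j\notin-b(R)+(\omega/p)\mathbb Z. \tag{11}$$

Then the regular singular equation (9) has a solution that is holomorphic at $\zeta=0$. The homogeneous equation has no non-zero single-valued solution, so this is the only single-valued solution of (9). If $c_j=0$, it must equal $f_j$, contrary to Lemma 2. Thus (11) implies $c_j\ne0$.

Suppose that (11) fails for all large $j$ with $\delta_j>0$. By Proposition 1, successive such indices $j<j'$ differ by $1$ or $2$. Hence

$$\delta_j-\delta_{j'}\in(\omega/p)\mathbb Z-\{\kappa,2\kappa\}.$$

This set has no accumulation point, and the differences tend to zero, so they are eventually zero. The positive $\delta_j$ are then eventually constant, which contradicts $\delta_j\to0$.

**(d) The series $Y(s)=\sum_jc_j^2e^{-E_js}$ is differentially algebraic.** It converges in a half-plane by (10). Take $T=Nt$ with $N$ large. For $|u|,|v|<1$,

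$$Z_T(u,v)=\sum_je^{-E_jT}f_j(u)f_j(v),$$

and by (10) this series can be continued term by term along $\Gamma$ in each variable. Take the change under continuation in $u$, and then the change of the result under continuation in $v$. Near $(v_0,v_0)$ we obtain

$$W(u,v)=\frac{Y\big(T+\tau(u)+\tau(v)\big)}{w(u)\,w(v)} .$$

By (a), $Z_T$ satisfies a linear equation in $u$ with polynomial coefficients, of order $d$ say. All its continuations satisfy the same equation, and hence so does $W$.

Choose $u_0$ near $v_0$ at which the leading coefficient does not vanish identically in $v$. Every function $\partial_u^iW(u_0,v)$ is then a linear combination over $\mathbb C(v)$ of the first $d$ of them. Since $X\tau'=1$,

$$Y^{(i)}\big(T+\tau(u_0)+\tau(v)\big)=w(v)\,\big(X(u)\partial_u\big)^i\big[w(u)W(u,v)\big]\Big|_{u=u_0}.$$

All these functions of $v$ lie in the field generated by $v$, $w(v)$ and $d$ further functions. Any $d+3$ of them are therefore algebraically dependent. As $\tau$ is not constant, $Y$ is differentially algebraic.

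Steps (c) and (d) together contradict Lemma 3. ∎

For geometric lengths, $\mu_\ell\propto r^\ell$ with $0<r<1$, the recurrence in the first part of the proof has order one. So $G_t(1,1)$ itself satisfies no algebraic differential equation. This is the probability that a surviving letter is immediately followed by its original neighbour, which an affine-gap PHMM represents by its match-to-match transition probability.

For bounded lengths, the theorem also restricts models that are not grammars.

**Corollary 1** *Suppose that the process has bounded indel lengths and is not TKF91. Let $p_\theta(x,y)$ be a family of scores, each a rational function of $\theta\in\mathbb C^d$. Then the times at which $k_t=p_\theta$ for some $\theta$ have no accumulation point in $(0,\infty)$.*

**Proof**

The forward equation expresses the derivative of $k_t(x,y)$ as a finite linear combination of kernel values. The field generated by the kernel values is therefore closed under differentiation. By Theorem 1 it has infinite transcendence degree, so some $d+1$ kernel values are algebraically independent functions of $t$.

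The corresponding $d+1$ rational functions of $\theta$ satisfy a non-zero polynomial relation. Substituting the kernel values into this polynomial gives a non-zero analytic function of $t$, which vanishes at all the times in question. ∎

The corollary covers every dynamic programme that builds its score by arithmetic operations from finitely many parameters, whatever its running time.

## 6 Conclusion

The common-ancestor kernel of a reversible long indel process is always CSI. Under the assumptions of Definition 2, however, it is given by a PHMM or a pair grammar only in the single-letter case. The same is true of its being governed by algebraic differential equations in time. Adding states, productions or such equations to an approximate model can never make it exact.

These results do not exclude infinite series, integral transforms or accurate numerical methods. Nor do they cover irreversible processes, since reversibility is what gives the displacements $\delta_j$ a common sign. It remains to determine how large a grammar must be to approximate the kernel to a given accuracy.
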